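# The Price of a Fixed Spanning Tree in Recoverable Robust Two-Level Network Design

Claude

*Autonomous unpublished manuscript*

We consider a network whose topology, a spanning tree, is fixed before it is known which of $K$ given sets of customers will require a higher level technology. The realized set must then be connected to the root along that tree. When all scenarios share the same edge lengths, we show that this commitment costs a factor polylogarithmic in $K$, whatever the size of the network. Every connected weighted graph has a spanning tree in which each of the $K$ sets costs $O(\log^4K)$ times the largest of their optimal Steiner trees. It also has one in which each set costs $O(\log^8K)$ times its own optimum. Both trees are found in expected polynomial time. The previously available factors were $K$ and, for graphs with $n$ nodes, $O(\log^7 n)$.

For the recoverable robust two-level network design problem with scenario-independent recovery costs, it follows that requiring a tree raises the optimum by a factor $O(\log^4K)$. For proportional costs we obtain an $O(\log^4K)$-approximation algorithm and the same bound on the integrality gap of the cut-set model. Planar grids show that neither the price of the tree nor this gap is $o(\log K)$.

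*Key words:* network design, recoverable robustness, universal Steiner tree, approximation algorithm, integrality gap

---

## 1. Introduction

The layout of a telecommunication or power distribution network is hard to change once it is built, whereas the equipment on a link can be upgraded later. A planner who does not yet know which customers will ask for a premium service therefore chooses the layout first and postpones some of the upgrades. If the layout is a tree, it determines the route of every customer in every scenario. A tree that suits one scenario may force another to upgrade many long, nearly parallel branches.

Álvarez-Miranda et al. (2015) model this situation as the Recoverable Robust Two-Level Network Design (RRTLND) problem and solve it by branch-and-cut. In their experiments the remaining optimality gaps grow with the number $K$ of scenarios. Two questions arise. How much can be lost by making all scenarios share one tree? How fast can the bound of their cut-set model deteriorate with $K$?

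A loss of at most $K$ is obtained by taking any spanning tree of the union of the scenario optima. Universal Steiner trees give a loss of $O(\log^7n)$ (Busch et al., 2023), which says nothing for a moderate number of scenarios in a very large network. These bounds leave open whether the loss can be polynomial in $K$. We show that it cannot, provided that the edge costs do not vary with the scenario.

### 1.1 Our Contribution and Outline of the Paper

Our main result (Theorem 1) merges $K$ rooted trees of a weighted graph into one spanning tree of that graph, while the largest connection cost grows by a factor $O(\log^4K)$. The guarantee holds for all scenarios at once, and not merely in expectation. It improves exponentially on the factor $K$. For polynomially many scenarios it also improves on $O(\log^7n)$, although our tree, unlike a universal one, depends on the scenarios.

Hierarchical constructions pay once for every distance scale, and the number of scales is not bounded in terms of $K$. The main new ingredient is a system of *trunks*, pieces of the scenario trees chosen by a voting rule. Each scenario can afford all trunks close to it, and each node is close to a suitable trunk at all but $O(\log K)$ scales.

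In §1.2 the problem is defined and related work is reviewed. Theorem 1 is proved in §2. In §3 each scenario is compared with its own optimum, at a factor $O(\log^8K)$. In §4 we bound the price of the tree in the RRTLND problem for scenario-independent recovery costs. There we also give the approximation algorithm and the integrality gap for proportional costs, and prove lower bounds of $\Omega(\log K)$. Open questions are collected in §5.

### 1.2 The Recoverable Robust Two-Level Network Design Problem

**Problem Definition** Let $G=(V,E)$ be a connected undirected graph with $n$ nodes and root $r$. Scenario $k\in\{1,\dots,K\}$, $K\ge2$, is a set $P^k\ni r$ of primary customers. Edge $e$ has an installation cost $b_e\ge0$, a first-stage upgrade cost $u_e\ge0$ and recovery costs $r_e^k\ge u_e$. A *network solution* consists of

- a connected spanning subgraph $X$;
- a connected subgraph $Y^0\subseteq X$ containing $r$, possibly without edges;
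- edge sets $Y^k\subseteq X\setminus Y^0$ such that $Y^0\cup Y^k$ connects $P^k$.

Its cost is $b(X)+u(Y^0)+\max_k r^k(Y^k)$. The RRTLND problem asks for a cheapest network solution in which $X$ is a tree. Costs are *proportional* if $u_e=\beta b_e$ and $r_e^k=\sigma u_e$ for some $\beta>0$ and $\sigma\geq1$. Up to rounding, all benchmark instances of Álvarez-Miranda et al. (2015) are of this kind.

For a tree $T$ containing $r$ and a node set $S$, let $T\{S\}$ be the union of the paths of $T$ from $S$ to $r$. A subgraph written in place of $S$ stands for its node set.

**Literature Review** Universal Steiner trees, which must serve every terminal set, were introduced by Jia et al. (2005). For complete metric graphs the best ratio is $\Omega(\log n)$ and $O(\log^2n)$ (see Gupta et al., 2006). For spanning trees of an arbitrary graph, Busch et al. (2012) obtained $2^{O(\sqrt{\log n})}$ and Busch et al. (2023) obtained $O(\log^7n)$. Random tree embeddings (Fakcharoenphol et al., 2004; Abraham and Neiman, 2012) control the expected cost of each scenario, which does not bound the worst one.

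Guarantees in terms of the number of scenarios are known for related problems. Van Ee et al. (2018) give a ratio linear in $K$ for the a priori traveling salesman problem. Barman et al. (2014) give a ratio logarithmic in the number of terminal groups for a special case of network design with coverage costs. The two-stage robust Steiner tree problem, in which no topology is fixed in advance, has a constant-factor approximation (Dhamdhere et al., 2005).

Our proof borrows several ideas. Clusters are merged along shortest paths to randomly shifted centers, as in Busch et al. (2023), who build on Miller et al. (2013) and Filtser (2020). The tree is assembled from the top down, as in Busch et al. (2012). Their bounds for both steps depend on $n$, so we prove different versions. The voting rule produces an approximately stable committee in the sense of Jiang et al. (2020). Lemma 3 adapts the independent set algorithm of Luby (1986), following the analysis of Métivier et al. (2011).

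## 2. A Spanning Tree for $K$ Scenarios

**Theorem 1.** *Let $G$ be a connected graph with edge lengths $\ell\ge0$. Let $H_1,\dots,H_K$ be trees in $G$ containing $r$, let $W=\sum_k\ell(H_k)$, and let $\kappa\ge\max\{K,2\}$ be an integer. There is a spanning tree $T$ of $G$ with*
$$\ell(T\{H_k\})=O(\log^4\kappa)\,\bigl(\ell(H_k)+W/\kappa\bigr)\qquad\text{for every }k.$$
*It can be computed in expected time polynomial in the input size and $\kappa$.*

For $\kappa=K$ this gives $\max_k\ell(T\{H_k\})=O(\log^4K)\max_k\ell(H_k)$. The proof occupies the rest of this section. We select trunks (§2.2), group the nodes into a hierarchy of clusters (§2.4), and route each node through that hierarchy (§2.5). Every random step is repeated until an explicit test succeeds, so the guarantee always holds. Operations on real numbers are counted at unit cost.

### 2.1 Preprocessing

We may take $G=\bigcup_kH_k$ and extend the tree arbitrarily at the end. We may also assume that $W>0$ and that $\kappa$ exceeds a large absolute constant.

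Put $\delta=W/(\kappa n)$ and replace each edge $e$ by a path of $\max\{1,\lceil\ell_e/\delta\rceil\}$ unit edges. In a spanning tree of the new graph, the paths that are entirely present form a spanning tree of the old graph. The new $H_k$ has at most $h_k:=\ell(H_k)/\delta+n$ nodes, and $\delta h_k=\ell(H_k)+W/\kappa$.

From now on $G=(V,E)$ is the new graph, $d$ is its distance, and $n$ keeps its old value. Thus
$$h_k\ge n,\qquad |V|\le\sum_kh_k\le2\kappa n. \tag{1}$$
We use the parameters
$$\lambda=\lceil\log_2\kappa\rceil,\qquad t=120\lambda,\qquad\gamma=240t\lambda,\qquad R_s=\gamma^s,\qquad D_s=20R_s .$$
It suffices to find $T$ such that every $T\{H_k\}$ has $O(\gamma\lambda^2h_k)=O(\lambda^4h_k)$ edges.

The following *ball bound* is used several times. In a connected graph with at least $a>0$ nodes, at least $a$ nodes lie at distance less than $a$ from any given node.

### 2.2 Selection of Trunks

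We first halve the graph repeatedly. Nodes act as voters who prefer closer scenario trees, and we keep a set of trees that few voters would leave for any single scenario.

**Lemma 1.** *One can compute sets $V=\Gamma_0\supseteq\dots\supseteq\Gamma_L=\{r\}$ with $L=O(\lambda)$, each inducing a connected subgraph, with the following property. Put $\rho(v)=d(v,\Gamma_{i+1})$ for $v\in\Gamma_i\setminus\Gamma_{i+1}$. For every $k$, only $O(\lambda^2h_k)$ nodes $v\ne r$ satisfy $d(v,H_k)<\rho(v)$.*

*Proof.* Given $U\subseteq V$ with $|U|>4n$, we construct a union $U'$ of $\{r\}$ and some of the trees $H_j$ such that $|U'|\le|U|/2$ and
$$|\{v\in U: d(v,H_k)<d(v,U')\}|=O(\lambda h_k)\qquad\text{for every }k. \tag{2}$$

Let $g=|U|/(16(\lambda+2))$. We work in rounds, and initially all scenarios are *open*. In a round, let $h^*$ and $\bar h$ be the sum and the mean of $h_k$ over the open scenarios. Draw $q=\lfloor g/\bar h\rfloor$ open scenarios uniformly and independently. Let $\nu_k$ count the nodes of $U$ that are strictly closer to $H_k$ than to every drawn tree. Close scenario $k$ if $\nu_k\le8|U|h_k/g$.

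Among $q+1$ independent draws, at most one is strictly closest to a given node. By symmetry, the mean of $\mathbb E\,\nu_k$ over the open scenarios is at most $|U|/(q+1)\le|U|\bar h/g$. A scenario that stays open has $h_k<g\nu_k/(8|U|)$, so the expected new value of $h^*$ is at most $h^*/8$. The drawn trees have at most $g$ nodes in expectation.

With probability at least $1/2$, therefore, $h^*$ is at least halved and at most $4g$ nodes are drawn. We redo the round until this happens. By (1), all scenarios are closed after $\lambda+2$ rounds. The root and the accepted trees form a set $U'$ that satisfies (2) and has at most $1+|U|/4\le|U|/2$ nodes.

Start from $U_0=V$ and put $U_{i+1}=U_i'$ until $|U_i|\le4n$. Then finish with $U_{i+1}=\{r\}$, for which (2) is trivial. Let $\Gamma_i=\bigcup_{j\ge i}U_j$. Since $\Gamma_i\setminus\Gamma_{i+1}\subseteq U_i$ and $U_{i+1}\subseteq\Gamma_{i+1}$, summing (2) over the $O(\lambda)$ values of $i$ proves the lemma. □

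**Lemma 2.** *One can compute disjoint connected node sets, called* trunks, *each with a* rank. *The set $\{r\}$ is a trunk of rank $\infty$, and the other ranks are positive integers. For $s\ge1$, let $A_s$ be the union of the trunks of rank at least $s$, and call $v$* $s$-active *if $d(v,A_s)\ge R_s$. Then:*

*(a) A trunk $B$ of finite rank $s$ has $|B|\ge R_s/2$, and $G[B]$ has diameter at most $2R_s$.*

*(b) For every $k$, the trunks $B\neq\{r\}$ with $d(B,H_k)\le R_{\mathrm{rank}(B)+2}/2$ have $O(\lambda^2h_k)$ nodes in total.*

*(c) Every node is $s$-active for only $O(\lambda)$ values of $s$.*

*Proof.* For each $i<L$, take a spanning forest of $G[\Gamma_i]$ whose roots are the nodes of $\Gamma_{i+1}$. Scan the other nodes from the leaves upward. At $v$, cut off what remains of its subtree as a *block* if it contains a downward path from $v$ with at least $w(v):=\rho(v)/(2\gamma^2)$ nodes. Children of roots have $\rho=1$ and are always cut, so the blocks partition $V\setminus\{r\}$.

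Consider a block with top node $v$. If its height is positive, then this height is less than $w(v')$ for a child $v'$ that was not cut, and $w(v')\le\rho(v)/2$. Hence every node $x$ of the block satisfies $\rho(v)/2\le\rho(x)\le2\rho(v)$.

Discard the block if $w(v)<\gamma$. Otherwise let $R_s\le w(v)<R_{s+1}$, so that the block is a tree with at least $R_s$ nodes. Using distances in this tree, choose a maximal set of nodes at pairwise distance at least $R_s$. Assign each node to the nearest chosen one, breaking ties by a fixed order. The resulting parts are the trunks of rank $s$ in this block. They are connected and have radius less than $R_s$, and the ball bound gives each at least $R_s/2$ nodes. This proves (a).

A node $x$ of such a trunk has $\rho(x)\ge\gamma^2w(v)\ge R_{s+2}$. If the trunk is counted in (b), then $d(x,H_k)\le R_{s+2}/2+2R_s<\rho(x)$. So (b) follows from Lemma 1.

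For (c), note first that $\rho(x)\ge R_{s+3}$ implies $x\in A_s$, because the top $v$ of its block then has $w(v)\ge R_{s+1}/4\ge R_s$. Let $y$ be $s$-active, and let $i$ be the largest index with $d(y,\Gamma_i)<R_s$. We have $i<L$ since $r\in A_s$. A node $x\in\Gamma_i$ nearest to $y$ lies neither in $\Gamma_{i+1}$ nor in $A_s$. Thus $\rho(x)<R_{s+3}$, and
$$R_s\le d(y,\Gamma_{i+1})<R_s+R_{s+3}<R_{s+4}.$$
Each $i$ is compatible with at most four values of $s$. □

### 2.3 Two Randomized Procedures

Both procedures may fail on a fraction $\kappa^{-2}$ of their input. This keeps their parameters independent of $n$. By (1), every scenario will be able to pay for all the failures.

**Path Selection** Suppose the nodes of a graph are partitioned into *cells*, some of which are *covered*. Each uncovered cell $I$ has a fixed path $\pi_I$ starting in $I$. The *stem* of $I$ is the longest initial segment of $\pi_I$ that avoids the currently covered cells. Two uncovered cells *conflict* if their stems meet a common cell. A *phase* selects uncovered cells, no two of which conflict, and covers all cells met by their stems. Stems only shrink, so no new conflicts appear.

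If $J$ conflicts with $I$, let $\mathrm{pos}_I(J)$ be the first position on the stem of $I$ that lies in a cell met by the stem of $J$. Covering that cell cuts the stem of $I$ before this position. Hence:

(∗) Once all cells met by the stem of $J$ are covered, $I$ no longer conflicts with any $J'$ that had $\mathrm{pos}_I(J')\ge\mathrm{pos}_I(J)$.

**Lemma 3.** *Suppose there are $\nu$ uncovered cells, each with at most $\kappa^3$ conflicts. One can compute $t$ phases after which at most $\nu/\kappa^2$ cells are uncovered.*

*Proof.* Let the current conflict graph have $m$ edges. Order its cells at random, and select those that precede all their neighbors.

For adjacent $I,J$, let $a(I,J)$ count the neighbors $J'$ of $I$ with $\mathrm{pos}_I(J')\ge\mathrm{pos}_I(J)$. Consider the event that $J$ comes first among $I$, $J$ and all their neighbors. Its probability is at least $1/(\deg I+\deg J)$, and for fixed $I$ these events are disjoint. When it occurs, $J$ is selected, and by (∗) the cell $I$ loses at least $a(I,J)$ edges. The expected number of lost edges is thus at least
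$$\frac12\sum_{\text{edges }IJ}\frac{a(I,J)+a(J,I)}{\deg I+\deg J}.$$

For each $I$, at most $\deg I/4$ neighbors $J$ have $a(I,J)<\deg I/4$, since the earliest of them counts them all. These exceptions affect at most $m/2$ edges, and every other edge contributes at least $1/4$ to the sum. The expected loss is therefore at least $m/16$. So at least $m/32$ edges are lost with probability at least $1/32$, and we redraw the order until they are.

After $t-1$ such phases, at most $\kappa^3\nu(31/32)^{t-1}\le\nu/\kappa^2$ cells have a conflict. The last phase selects all other uncovered cells. □

**Random Offsets** The next lemma bounds the number of centers that are almost closest to some node of a given set. The bound does not depend on the number of centers.

**Lemma 4.** *Let $N\ne\emptyset$ and $Q_1,\dots,Q_K$ be node sets, and let $R>0$. One can compute offsets $o_c\in[3R,4R]$, $c\in N$, and a set $N'\subseteq N$ with $|N'|\le|N|/\kappa^2$, such that for every $k$ only $O(|Q_k|+\lambda)$ nodes $c\in N\setminus N'$ satisfy*
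$$o_c+d(x,c)\le\min_{c'\in N}\bigl(o_{c'}+d(x,c')\bigr)+R/\lambda\quad\text{for some }x\in Q_k. \tag{3}$$

*Proof.* Let $\eta=2^{-3\lambda}$, and draw $\xi_c$ independently and uniformly from $[\eta,1]$. Put
$$o_c=3R+\frac{R}{3\lambda}\log_2\frac{\xi_c}{\eta},\qquad N'=\{c:\xi_c\le16\eta\}.$$
Since $\mathbb E|N'|\le16|N|/\kappa^3$, the size bound fails with probability at most $16/\kappa$.

Fix $Q_k=\{x_1,\dots,x_q\}$. Put $w_{jc}=2^{-3\lambda d(x_j,c)/R}$ and $\tau_j=\min_c\xi_c/w_{jc}$, and call the minimizer the $j$-th *winner*. Condition (3) says that $\xi_c\le8\tau_jw_{jc}$ for some $j$. Define
$$\theta_c^j=\max\{\eta,\tau_1w_{1c},\dots,\tau_jw_{jc}\},\qquad\Theta_j=\sum_c(\theta_c^j-\eta).$$
Reveal the winners and the values $\tau_j$ one at a time. After $j$ steps, every winner so far has $\xi_c=\theta_c^j$. The other $\xi_c$ are conditionally independent and uniform on $[\theta_c^j,1]$.

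Condition on the first $j-1$ steps, and let $\psi(\tau)=\sum_c(\tau w_{jc}-\theta_c^{j-1})^+$, summed over the nodes that have not yet won. Then $\Theta_j-\Theta_{j-1}=\psi(\tau_j)$. If the sum is not empty, then for $z>0$ there is $\tau$ with $\psi(\tau)=z$. The event $\psi(\tau_j)>z$ requires $\xi_c>\tau w_{jc}$ for all these nodes, which has probability at most $e^{-\psi(\tau)}=e^{-z}$. Each increment is thus conditionally dominated by an exponential variable of mean one, and $\mathbb E\,e^{\Theta_q/2}\le2^q$.

Now condition on all $q$ steps. Let $M$ count the nodes outside $N'$ that satisfy (3) and never won. Such a node has $16\eta<\xi_c\le8\theta_c^q$. This is possible only if $\theta_c^q>2\eta$, and then has probability at most $8\theta_c^q\le16(\theta_c^q-\eta)$. Conditional independence gives
$$\mathbb E\,(33/32)^M\le\mathbb E\,e^{16\Theta_q/32}\le2^q .$$
By Markov's inequality, $M=O(q+\lambda)$ with probability at least $1-\kappa^{-2}$. There are at most $q$ winners. All requirements therefore hold together with probability at least $1-17/\kappa$. □

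### 2.4 Cluster Hierarchy

Put $A_0=A_1$. We use two kinds of clusters at level $s\ge0$, with distances measured inside the cluster.

- An *anchored* cluster meets $A_s$ in exactly one whole trunk, its *anchor*. All its nodes are within $D_s$ of the anchor.
- A *free* cluster is disjoint from $A_s$ and has radius at most $D_s$.

A cluster of level $s-1$ is *loose* if it is disjoint from $A_s$. It is then free or has an anchor of rank $s-1$, so its diameter is at most $3D_{s-1}$.

**Lemma 5.** *One can compute partitions $\mathcal C_0,\dots,\mathcal C_{s^*}$ of $V$ into anchored and free clusters, each coarsening the previous one. The partition $\mathcal C_0$ consists of the trunks and the remaining singletons, $\mathcal C_{s^*}=\{V\}$, and $A_{s^*}=\{r\}$. Let $m_s$ count the loose clusters of $\mathcal C_{s-1}$, and let $f_{k,s}$ count the free clusters of $\mathcal C_s$ that meet $H_k$. Then*
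$$\sum_{s\ge1}R_sm_s=O(\gamma\lambda|V|),\qquad\sum_{s\ge0}R_sf_{k,s}=O(\lambda^2h_k)\quad\text{for every }k. \tag{4}$$

*Proof.* We build $\mathcal C_s$ from $\mathcal C_{s-1}$. Write $R=R_s$ and $\Delta=3D_{s-1}$. The choice of $\gamma$ gives $2t\Delta=R/(2\lambda)$.

*Centers.* Call $v$ *remote* if $d(v,A_s)\ge2R$. Let the set $N_s$ of *centers* be a maximal set of remote nodes at pairwise distance at least $R$. Let $Q_k$ be a maximal set of remote nodes of $H_k$ at pairwise distance at least $R/(4\lambda)$. If $N_s\ne\emptyset$, obtain offsets and a set $N_s'$ from Lemma 4. Define
$$\varphi(v)=\min\Bigl\{d(v,A_s),\ \min_{c\in N_s}\bigl(o_c+d(v,c)\bigr)\Bigr\}.$$
This function lies between $0$ and $5R$ and changes by at most one along an edge.

Take the clusters of $\mathcal C_{s-1}$ as cells, and cover those that are not loose. For a loose cell $I$, choose a node $v\in I$. Let $\pi_I$ be a shortest path from $v$ to the node of $A_s$, or the center, that attains $\varphi(v)$. Along $\pi_I$ the value of $\varphi$ drops by exactly one per edge. If the path ends at a center $c$, then $\varphi(c)=o_c$.

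*Groups.* The cells are merged into groups in four steps.

1. Each covered cell starts a group.
2. While some uncovered cell $I$ has more than $\kappa^3$ conflicts, take all cells met by the stem of $I$ or by the stem of a cell conflicting with $I$. Cover them and let them start one group. This group contains more than $\kappa^3$ cells and has radius at most $10R+2\Delta\le11R$.
3. Run Lemma 3. When $I$ is selected, the cells met by its stem join the group containing the next node of $\pi_I$. If there is no next node, the stem ends at a center $c$, and these cells start the *group of $c$*. This happens at most once for each $c$.
4. Each cell that is still uncovered becomes a group.

The groups form $\mathcal C_s$.

*Radii.* For a group started in Step 1 or 2, let its *base* be its initial node set, and put $o=0$. For the group of $c$, let the base be $\{c\}$, and put $o=o_c$. We claim that a node $v$ covered in phase $j$ satisfies
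$$o+(\text{distance from $v$ to the base inside the group})\le\varphi(v)+2j\Delta. \tag{5}$$
For the nodes covered before Step 3, this holds with $j=0$. In phase $j$, walk at most $\Delta$ edges inside the cell of $v$ to a node $x$ of the selected stem, so that $\varphi(x)\le\varphi(v)+\Delta$. Follow the path to the first previously covered node $y$, which takes $\varphi(x)-\varphi(y)$ edges, and apply induction to $y$. If there is no such $y$, the path reaches $c$ after $\varphi(x)-o_c$ edges. Both cases give (5).

Every node of these groups is thus within $6R$ of the base. The groups from Step 1 are therefore anchored clusters of level $s$, and all other groups are free.

*Number of loose clusters.* Let $p_s$ count the trunks of rank $s$. Steps 2 and 4 create at most $2m_s/\kappa^2$ groups, so
$$m_{s+1}\le|N_s|+p_s+2m_s/\kappa^2. \tag{6}$$
Once $R_s>2|V|$, we have $N_s=\emptyset$ and $A_s=\{r\}$. After $O(\log|V|)$ further levels no cluster is loose, so the partition is $\{V\}$ and we stop.

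The sets of nodes at distance less than $R_s/2$ from the centers in $N_s$ are disjoint and consist of $s$-active nodes. The ball bound and Lemma 2(c) give $\sum_sR_s|N_s|=O(\lambda|V|)$. Lemma 2(a) gives $\sum_sR_sp_s\le2|V|$. Multiply (6) by $R_{s+1}$ and sum over $s$. Since $m_1\le|V|$ and $2\gamma/\kappa^2\le1/2$, the first bound in (4) follows.

*Free clusters meeting $H_k$.* Let $v\in H_k$ belong to the group of a center $c$. By (5),
$$o_c+d(v,c)\le\varphi(v)+R/(2\lambda).$$
As $o_c\ge3R$ and $\varphi(v)\le d(v,A_s)$, the node $v$ is remote. Some $x\in Q_k$ is then within $R/(4\lambda)$ of $v$, and $o_c+d(x,c)\le\varphi(x)+R/\lambda$. So $c$ satisfies (3).

Let $a_{k,s}$ count the $s$-active nodes of $H_k$, and suppose $Q_k\neq\emptyset$. Then $H_k$ contains $r$ and a remote node, so it has at least $2R$ nodes. The ball bound inside $H_k$ gives $a_{k,s}\ge R$. Applied with radius $R/(8\lambda)$ around each node of $Q_k$, it gives $a_{k,s}\ge|Q_k|R/(8\lambda)$. Hence $|Q_k|+\lambda=O(\lambda a_{k,s}/R)$. If $Q_k=\emptyset$, then $H_k$ meets no group of a center.

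Adding the groups of the centers in $N_s'$ and those from Steps 2 and 4, we obtain
$$R_sf_{k,s}\le O(\lambda a_{k,s})+R_s(|N_s|+2m_s)/\kappa^2\qquad(s\ge1).$$
By Lemma 2(c), the first terms sum to $O(\lambda^2h_k)$. The second terms sum to $O(\gamma\lambda|V|/\kappa^2)$, which is $O(h_k)$ by (1). Finally, $f_{k,0}\le h_k$. □

### 2.5 Construction of the Tree

We assign a parent to every node other than $r$. A node is *attached* if it is $r$ or already has a parent. Levels are processed in the order $s^*,\dots,1$. Let $Z_s$ be the set of attached nodes just before level $s$ is processed, and let $Z_0$ be the final set. We maintain that $Z_s$ contains $A_s$ and meets every cluster of $\mathcal C_s$. This holds for $Z_{s^*}=\{r\}$, and for $s=0$ it says that $Z_0=V$.

To process $C\in\mathcal C_s$, let $F$ be a shortest-path forest of $G[C]$ directed toward $Z_s\cap C$. Its depth is at most $2D_s$. The cells are the clusters of $\mathcal C_{s-1}$ inside $C$, and a cell is covered when it contains an attached node. Let $\pi_I$ be the path of $F$ from a node of $I$ to $Z_s$, starting in the anchor if $I$ has one. To *lay* a path or a stem is to give each of its nodes outside $Z_s$ its parent in $F$.

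**Algorithm 1** Processing a cluster $C\in\mathcal C_s$

1. Lay $\pi_I$ for every cell $I$ whose anchor has rank $s-1$. The cells that remain uncovered are free. Let $\nu$ be their number.
2. Sample each uncovered cell $J$ with probability $\kappa^{-2}$ and lay $\pi_J$. Then lay $\pi_I$ for every uncovered $I$ that still has more than $\kappa^3$ conflicts. Redo this step if it lays more than $4\nu/\kappa^2$ paths.
3. Run Lemma 3, and lay the selected stems in each phase.
4. Lay simultaneously the stems of the at most $\nu/\kappa^2$ remaining cells.
5. In each anchor of rank $s-1$, direct the unattached nodes toward the attached ones along a shortest-path forest inside the anchor.

Step 2 is accepted with probability at least $1/2$. To see this, suppose $I$ has more than $\kappa^3$ conflicts, and take $\kappa^3$ of them with the smallest values of $\mathrm{pos}_I$. If one of these is sampled, (∗) leaves $I$ with fewer than $\kappa^3$ conflicts. None is sampled with probability at most $e^{-\kappa}\le\kappa^{-2}$. So at most $2\nu/\kappa^2$ paths are laid in expectation.

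The algorithm covers every cell and attaches every anchor of rank $s-1$, so the invariant is preserved. Give a cell *index* $0$ if it is covered by the end of Step 2, index $j$ if it is covered in phase $j$, and index $t+1$ otherwise. A cell of index $j\in\{1,\dots,t\}$ meets exactly one laid stem.

**Lemma 6.** *From any node of $C\in\mathcal C_s$, following parents leads to $Z_s$ in at most $3D_s$ steps, without leaving $C$.*

*Proof.* The case $s=0$ is trivial. Let $s\geq1$ and $\Delta=3D_{s-1}$. By induction, the route from a node of a cell reaches a node $z\in Z_{s-1}$ of the same cell within $\Delta$ steps.

If the cell has positive index, then $z$ lies on a stem, and the route follows $F$ into a cell of smaller index. If the index is $0$, then $z$ lies in $Z_s$, on a path laid in Step 1 or 2, or in an anchor of rank $s-1$. In the last case, at most $2R_{s-1}\le\Delta$ steps lead to one of the first two cases. From there the route follows $F$ to $Z_s$.

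The route thus consists of edges of $F$ and at most $(t+3)\Delta$ other steps. An edge of $F$ lowers the depth in $F$ by one, and any other step raises it by at most one. The total number of steps is at most $2D_s+2(t+3)\Delta\le3D_s$. □

*Proof of Theorem 1.* By Lemma 6 with $s=s^*$, the parents define a spanning tree $T$. Fix $k$. For $v\in H_k$, let the *$s$-th leg* of $v$ be the part of its root path from the first node $z$ in $Z_{s-1}$ to the first node in $Z_s$. The legs cover $T\{H_k\}$. By Lemma 6, $z$ lies in the cluster $I\in\mathcal C_{s-1}$ that contains $v$. We count edges according to the index of $I$.

**(i)** *The index is in $\{1,\dots,t\}$.* Then $I$ is free, and $z$ lies on the unique stem that meets $I$. All legs starting in $I$ are contained in the route from the first node of that stem to $Z_s$. By Lemma 6 and (4), the number of edges on legs of this kind is at most
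$$\sum_{s\ge1}3D_sf_{k,s-1}=60\gamma\sum_{s\ge1}R_{s-1}f_{k,s-1}=O(\gamma\lambda^2h_k).$$

**(ii)** *The index is $t+1$.* The leg is contained in the route to $Z_s$ from the first node of a stem laid in Step 4. Level $s$ has at most $m_s/\kappa^2$ such stems. By (4) and (1), the total is at most $\sum_s3D_sm_s/\kappa^2=O(h_k)$.

**(iii)** *The index is $0$.* Every edge of the leg was chosen in Step 1, 2 or 5. The paths of Step 2 have at most $\sum_s8D_sm_s/\kappa^2=O(h_k)$ edges altogether. Any other edge lies in a trunk $B$ of rank $s-1$ or on the path laid for it in Step 1. The edge is within $3D_s$ of $v$, so
$$d(B,H_k)\le5D_s=100R_s\le R_{s+1}/2 .$$
Thus $B$ is counted in Lemma 2(b). By Lemma 2(a), the trunk and its path contribute at most $|B|+2D_s\le81\gamma|B|$ edges. The total is $O(\gamma\lambda^2h_k)$.

Hence $T\{H_k\}$ has $O(\gamma\lambda^2h_k)$ edges, as required in §2.1. □

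## 3. Scenarios of Different Sizes

The term $W/\kappa$ in Theorem 1 can dominate for a cheap scenario. It can be removed by squaring the factor.

**Theorem 2.** *For any connected graph with edge lengths $\ell\ge0$ and any $K\ge2$ node sets $P^k\ni r$, one can compute in expected polynomial time a spanning tree $T$ such that, for every $k$, $\ell(T\{P^k\})$ is $O(\log^8K)$ times the length of an optimal Steiner tree for $P^k$.*

*Proof.* Let $\alpha=O(\log^4K)$ be the factor of Theorem 1 for $\kappa=K^7$. By repeating scenarios, we may assume that $K\ge3$ and $1\le\alpha\le K$. Contract the edges of length zero, and let $H_k$ be a 2-approximate Steiner tree for $P^k$. Ignore trees without edges, and scale so that $\max_k\ell(H_k)=1$. Put $a_j=K^{-3j}$, and say that $k$ has *class* $j$ if $a_{j+1}<\ell(H_k)\le a_j$.

We construct connected graphs $\bigcup_kH_k=G_0\supseteq G_1\supseteq\cdots$. The graph $G_j$ satisfies $\ell(G_j)\le a_{j-1}$ and contains $H_k$ for all $k$ of class at least $j$. It also contains an auxiliary rooted tree $H_k'$ for each $k$ of class $j-1$.

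Apply Theorem 1 in $G_j$ to these at most $K$ trees, and let $T_j$ be the result. The additive term is $W/\kappa\le Ka_{j-1}/K^7=a_{j+1}$. Let $T_j'$ be the union of $\{r\}$ and the trees $T_j\{H_k\}$ for $k$ of class greater than $j$. Let $G_{j+1}$ be the union of $T_j'$ and those $H_k$. It has the same nodes as $T_j'$, and
$$\ell(G_{j+1})\le K(2\alpha+1)a_{j+1}\le a_j .$$
For $k$ of class $j$, put $H_k'=T_j\{H_k\}\cap T_j'$. After the last class only $r$ remains. The number of classes is polynomial in the input size.

Give each node of $G_j$ outside $G_{j+1}$ its parent in $T_j$, and extend the resulting tree to a spanning tree $T$. Let $k$ have class $j$. A root path from $H_k$ follows $T_j$ until it reaches $H_k'$. It then follows $T_{j+1}$ until it reaches $G_{j+2}$, where it stays. Since $\ell(H_k')\le\ell(T_j\{H_k\})\le2\alpha\ell(H_k)$, we get
$$\ell(T\{H_k\})\le2\alpha\ell(H_k)+\alpha\bigl(2\alpha\ell(H_k)+a_{j+2}\bigr)+a_{j+1}=O(\alpha^2)\,\ell(H_k).\qquad\square$$

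## 4. Results for the RRTLND Problem

### 4.1 The Price of the Tree

The first consequence needs no relation between installation and upgrade costs.

**Theorem 3.** *Suppose $r_e^k=r_e$ for all $e$ and $k$. Any network solution can be converted, in expected polynomial time, into an RRTLND solution with no larger first-stage cost and with $O(\log^4K)$ times the worst-case recovery cost.*

*Proof.* In $X$, contract $Y^0$ into the root. Let $H_k$ be a spanning tree of the component of $Y^k$ that contains the root. Apply Theorem 1 with $\ell_e=r_e$ and $\kappa=K$. Install the resulting tree $T$ together with a spanning tree of $Y^0$. Upgrade the latter in the first stage, and recover $T\{P^k\}$ in scenario $k$. □

The hypothesis cannot be dropped. For each pair $\{k,k'\}$, create a customer that belongs to these two scenarios only. Join it to $r$ by two paths of two edges, one owned by $k$ and one by $k'$. Let $b=0$ and $u=1$. Let $r_e^k=1$ if $k$ owns $e$, and $r_e^k=K^2$ otherwise.

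There is a network solution of cost $2(K-1)$. In a tree, the path of each customer is needed by a scenario that does not own it. Either some edge is recovered at cost $K^2$, or all these paths are upgraded in advance at cost $K(K-1)$. The price of the tree is then at least $K/2$.

### 4.2 Approximation Algorithm and Strength of the Cut-Set Model

The model of Álvarez-Miranda et al. (2015) is stated on the bidirected graph, whose arcs inherit the costs of their edges. Let $\delta^-(S)$ be the set of arcs entering $S$. The linear relaxation has variables $x,y^0,y^k$ with entries in $[0,1]$ and reads
$$
\begin{aligned}
z=\min\ \ & b\cdot x+u\cdot y^0+\omega\\
\text{s.t.}\ \ &\omega\ge r^k\cdot y^k,\qquad y^0+y^k\le x&&\forall k,\\
&x(\delta^-(S))\ge1,\qquad y^0(\delta^-(S))\ge y^0(\delta^-(i))&&\forall\, i\in S\subseteq V\setminus\{r\},\\
&(y^0+y^k)(\delta^-(S))\ge1&&\forall k,\ \forall S\subseteq V\setminus\{r\},\ S\cap P^k\ne\emptyset .
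\end{aligned}\tag{7}
$$
We have included the linking inequalities $y^0+y^k\le x$ from the problem definition. The upper bound below does not use them.

**Theorem 4.** *For proportional costs, an RRTLND solution of cost $O(\log^4K)\,z$ can be computed in expected polynomial time. The implied constant does not depend on $n$, $\beta$ or $\sigma$.*

*Proof.* The value $z$ is computable in polynomial time, since the constraints can be separated by maximum flows. All lengths are measured with $b$.

Let $\mathrm{mst}(S)$ be the length of a minimum spanning tree on $S$ in the shortest-path metric. Suppose nonnegative edge capacities $y$ give capacity at least one to every cut separating two nodes of $S$. Then $\mathrm{mst}(S)\le2\,b\cdot y$ (Goemans and Bertsimas, 1993). Apply this to an optimal solution of (7), adding the values of opposite arcs. We obtain $\mathrm{mst}(S)\le2z$ for every $S$, and
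$$\beta\,\mathrm{mst}(S)\le2(u\cdot y^0+j\omega/\sigma)\le2z\max\{1,j/\sigma\}\quad\text{if $S$ is a union of $j$ scenarios.} \tag{8}$$

*First-stage upgrades.* We find a set $S_0\ni r$ with $\beta\,\mathrm{mst}(S_0)=O(z\log K)$ to which every scenario can be connected with length at most $32z/(\beta\sigma)$. If $\sigma\ge K$, take the union of all scenarios. Otherwise we use the sampling argument of Gupta et al. (2004), with $q=\lceil\sigma\rceil-1$.

Draw $q+1$ scenarios uniformly and independently from those not yet handled. Root a metric minimum spanning tree of their union at $r$. Charge the parent edge of a node to a draw if the node belongs to that draw only. The edges charged to a draw connect its nodes to $r$ or to the other draws. By (8) and symmetry, the last draw is charged at most $4z/(\beta\sigma)$ in expectation.

Accordingly, draw $q$ scenarios. For each unhandled scenario, compute a 2-approximate connection to the set consisting of $r$ and the drawn nodes. Redraw until the mean length is at most $16z/(\beta\sigma)$, which happens with probability at least $1/2$. At least half of these scenarios now have a connection of length at most $32z/(\beta\sigma)$, and we declare them handled.

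After $O(\log K)$ rounds, let $S_0$ consist of $r$ and all accepted draws. Let $Y^0$ be a tree of length at most $\mathrm{mst}(S_0)$ that connects $S_0$. Then $b(Y^0)\le2z$, and $u(Y^0)=O(z\log K)$ by (8).

*Topology.* Contract $Y^0$ into the root, and let $P=\bigcup_kP^k$. Compute 2-approximate Steiner trees $H_k$ for $P^k$ and $H$ for $P$. With $\Lambda=\max_kb(H_k)$, we have
$$\Lambda\le\min\{64z/(\beta\sigma),\,4z\},\qquad b(H)\le\min\{2K\Lambda,\,4z\}.$$
If $\Lambda=0$, take a spanning tree $T$ of $\bigcup_kH_k$, which has length zero.

Otherwise, cut a walk around $H$ into intervals of length $\Lambda$. This splits $P$ into $p\le1+2b(H)/\Lambda\le5K$ parts. Every node of $P$ is within $\Lambda$ of the root, so each part lies in a rooted tree of length at most $2\Lambda$. Apply Theorem 1 with $\kappa=6K$ to these $p$ trees and the $H_k$. In both cases we have a tree $T$ with
$$\beta\sigma\,b(T\{P^k\})=O(z\log^4K)\ \text{ for all }k,\qquad b(T\{P\})=O(\log^4K)\,(\Lambda+2b(H))=O(z\log^4K).$$

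Complete $Y^0\cup T\{P\}$ to a spanning tree of $G$ using edges of a minimum spanning tree, at extra cost at most $2z$. Upgrade $Y^0$ in the first stage, and recover $T\{P^k\}$ in scenario $k$. □

### 4.3 Lower Bounds

Logarithmic lower bounds in $n$ are known for universal Steiner trees (Jia et al., 2005). The following elementary example gives such a bound in $K$ and also applies to (7).

**Theorem 5.** *For arbitrarily large $K$ there are planar instances with proportional costs in which every RRTLND solution costs $\Omega(\log K)$ times both the value of (7) and the cost of the best network solution. The factors in Theorems 1 and 2 also cannot be $o(\log K)$.*

*Proof.* Take the $p\times p$ grid with the root in a corner. There are $K=2p$ scenarios, each consisting of $r$ and one row or column. Each has a Steiner tree with at most $2p$ edges.

Let $T$ be any spanning tree, and let $a(v)$ be the number of rows and columns met by the subtree of $v$. For $1\le j\le2p$, the set $B_j=\{v:a(v)\ge j\}$ spans a subtree of $T$ containing $r$. Counting edges gives
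$$\sum_k|T\{P^k\}|=\sum_{v\ne r}a(v)=\sum_{j=1}^{2p}(|B_j|-1).$$

A subtree hanging off $B_j$ meets fewer than $j$ rows and columns, so every node is within $j$ of $B_j$ in each coordinate. Mark every $j$-th node of a walk around $B_j$. Every node of the grid is then within $2j$ of a mark in each coordinate. Therefore
$$p^2\le(2|B_j|/j+1)(4j+1)^2\le50j|B_j|+25j^2 .$$
So $|B_j|\ge p^2/(100j)$ for $j\le p/10$. The sum above is $\Omega(p^2\log p)$, and some $T\{P^k\}$ has $\Omega(p\log p)$ edges. This proves the second assertion.

Now let $b_e=1$ and $u_e=r_e^k=p$. Every RRTLND solution costs $\Omega(p^2\log p)$, whereas installing the whole grid gives a network solution of cost at most $4p^2$.

For (7), direct all edges away from the root. Let $x$ split one unit equally among the arcs entering each node other than $r$, and let $y^0=0$. For a row scenario, let $y^k=x$ on the arcs entering the nodes of that row, of the preceding row, and of the root's column. Let $y^k=0$ elsewhere. Each customer receives half a unit of flow along each of the two rows, or a full unit along the root's row or column. Columns are symmetric. This solution is feasible, has in-degree one at every node other than $r$, and costs at most $p^2+3p\cdot p=4p^2$. □

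## 5. Conclusions and Future Work

For scenario-independent recovery costs, the worst-case price of fixing a spanning tree against $K$ scenarios lies between $\Omega(\log K)$ and $O(\log^4K)$, for networks of any size. For proportional costs, the worst-case integrality gap of the cut-set model lies in the same range, and the upper bound is achieved by a polynomial algorithm. Scenario-dependent recovery costs can make the price linear in $K$.

We have not determined the exact exponent, and we do not know whether the squaring in Theorem 2 is necessary. Our constants are large, so the construction is not a practical substitute for branch-and-cut. Finally, for unrelated but scenario-independent costs, Theorem 3 reduces the RRTLND problem to finding a good network solution. It remains open whether such a solution can be computed within a factor polylogarithmic in $K$.

## References

I. Abraham and O. Neiman. Using petal-decompositions to build a low stretch spanning tree. In *Proceedings of STOC*, 2012.

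E. Álvarez-Miranda, I. Ljubić, S. Raghavan, and P. Toth. The recoverable robust two-level network design problem. *INFORMS Journal on Computing*, 27(1):1–19, 2015.

S. Barman, S. Chawla, and S. Umboh. Network design with coverage costs. In *Proceedings of APPROX*, 2014. arXiv:1304.3868.

C. Busch, C. Dutta, J. Radhakrishnan, R. Rajaraman, and S. Srinivasagopalan. Split and join: Strong partitions and universal Steiner trees for graphs. In *Proceedings of FOCS*, pages 81–90, 2012. arXiv:1111.4766.

C. Busch, D. Q. Chen, A. Filtser, D. Hathcock, D. E. Hershkowitz, and R. Rajaraman. One tree to rule them all: Poly-logarithmic universal Steiner tree. In *Proceedings of FOCS*, 2023. arXiv:2308.01199.

K. Dhamdhere, V. Goyal, R. Ravi, and M. Singh. How to pay, come what may: Approximation algorithms for demand-robust covering problems. In *Proceedings of FOCS*, 2005.

M. van Ee, L. van Iersel, T. Janssen, and R. Sitters. A priori TSP in the scenario model. *Discrete Applied Mathematics*, 250:331–341, 2018.

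J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3):485–497, 2004.

A. Filtser. Scattering and sparse partitions, and their applications. In *Proceedings of ICALP*, 2020.

M. Goemans and D. Bertsimas. Survivable networks, linear programming relaxations and the parsimonious property. *Mathematical Programming*, 60:145–166, 1993.

A. Gupta, M. Pál, R. Ravi, and A. Sinha. Boosted sampling: Approximation algorithms for stochastic optimization. In *Proceedings of STOC*, 2004.

A. Gupta, M. Hajiaghayi, and H. Räcke. Oblivious network design. In *Proceedings of SODA*, 2006.

L. Jia, G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. In *Proceedings of STOC*, 2005.

Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. In *Proceedings of STOC*, 2020. arXiv:1910.14008.

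M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM Journal on Computing*, 15(4):1036–1053, 1986.

Y. Métivier, J. M. Robson, N. Saheb-Djahromi, and A. Zemmari. An optimal bit complexity randomized distributed MIS algorithm. *Distributed Computing*, 23:331–340, 2011.

G. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *Proceedings of SPAA*, 2013.
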